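# When Do Winning Tickets Converge in Online Aerial FL? Exact Learning-Rate Conditions and a Tight $T^{-1/3}$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In computation- and communication-efficient online aerial federated learning (2CEOAFL), each vehicle takes a few dense look-ahead steps to choose a mask and then trains the resulting winning ticket. The existing guarantee concerns the server's dense model and contains a pruning error that no learning rate removes. We ask whether the tickets themselves converge. For a common pruning ratio, smooth bounded losses, and bounded continuous gradient noise, we answer this question without changing the algorithm. Consider $T$ rounds with global rate $\eta$ and local rate $\tilde\eta$. The tickets become stationary on every instance if and only if $\eta\to0$, $\eta^2T\to\infty$, and $\tilde\eta/\eta\to0$. The best rate is $\Theta(T^{-1/3})$, with no error floor at any pruning ratio. In contrast, the customary choice $\eta\propto T^{-1/2}$ can fail, and with $\tilde\eta=\eta$ the masks can cycle forever.

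## I. Introduction

Aerial connected vehicles (ACVs) collect data throughout their flights but have little energy for training large models. Pervej *et al.* [1] address this with 2CEOAFL, a federated learning (FL) algorithm that combines lottery-ticket pruning [2] with probabilistic use of the quantizer of [3]. In every round, an ACV briefly trains the dense model, keeps the positions of the largest resulting weights, and rewinds. It then trains only this sparse *winning ticket*. The central server (CS) stores the pruned weights unchanged, so they can return later.

The ticket is the model that an ACV can afford to train and run, which makes its convergence a natural concern. However, the loss of the ticket is a discontinuous function of the server's weights. One mask change can undo the progress of arbitrarily many small gradient steps.

### A. State-of-the-Art Analyses of Pruned Training

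Guarantees for weight-dependent masks typically treat pruning as a perturbation. This leaves a non-vanishing term proportional to the pruning ratio and the squared model norm, both in centralized training [4] and in FL [1], [5]–[7]. The analysis in [6] also assumes a differentiable mask function. Mohtashami *et al.* [8] bound the gradient of the subnetwork, but they scale the step size and the guarantee by its alignment with the dense gradient, which can vanish.

For random masks that do not depend on the weights, [9] identifies an irreducible bias and [10] optimizes the averaged masked loss. Sparse near-stationary points are obtained in [11] by a method that erases the pruned weights. Hu *et al.* [12] exhibit mask oscillation in straight-through training and respond by making the pruning map continuous.

### B. Research Gaps and Our Contributions

To our knowledge, no earlier work determines whether hard magnitude masks with stored pruned weights yield stationary tickets, or how the look-ahead affects this. Our contributions are as follows.

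1. We bound the gradients of the tickets with **no pruning floor**. The bound covers non-convex losses, heterogeneous and growing datasets, local steps, look-ahead masks, and probabilistic quantization.
2. We construct a four-parameter instance whose masks cycle for $\Omega(\eta^{-2})$ rounds. They cycle forever once $\tilde\eta/\eta$ exceeds a prescribed positive constant.
3. We deduce necessary and sufficient conditions on the two learning rates, together with the optimal exponent $1/3$.

Our proofs do not use the convergence theorem of [1]. That weights below a magnitude threshold receive no updates is noted in [6]. Exponential test functions [13] and corrected Lyapunov functions [14] are classical tools. The new step is to pay for each mask change with the overshoot of the departing weight.

## II. System Model

### A. General System Model

There are $U$ ACVs. In round $t$, ACV $u$ has the loss $f_u^t(\mathbf w)=f_u(\mathbf w|\mathcal D_u^t)$ on $\mathbb R^p$, and the global loss is $f^t=\frac1U\sum_uf_u^t$. Trajectories are planned in advance, so we treat the datasets $\mathcal D_u^t$ as given. We measure their shift by

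$$\varepsilon_t=\sup_{\mathbf w}|f^{t+1}-f^t|+\sup_{\mathbf w}\|\nabla f^{t+1}-\nabla f^t\|,\qquad V_T=\sum_{t=0}^{T-1}\varepsilon_t .$$

In [1], each dataset gains a bounded number of samples per round. Suppose the per-sample losses lie in $[0,F]$ and their gradients have norm at most $G$. The new samples have weight $1-|\mathcal D_u^t|/|\mathcal D_u^{t+1}|\le\log(|\mathcal D_u^{t+1}|/|\mathcal D_u^t|)$ in $f_u^{t+1}$. Therefore,

$$V_T\le(F+2G)\max_u\log\big(|\mathcal D_u^T|/|\mathcal D_u^0|\big)=O(\log T).$$

### B. The 2CEOAFL Algorithm

All ACVs use a pruning ratio $\delta$ and keep $k=(1-\delta)p$ weights, where $1\le k<p$. Let $\mathrm{top}_k(\mathbf w)$ be the indices of the $k$ largest magnitudes in $\mathbf w$, with ties broken by index. The learning rates are constant during a run but may depend on $T$. Round $t$ has four steps.

1. **Look-ahead.** ACV $u$ takes $\rho\ge1$ dense stochastic gradient steps from $\mathbf w^t$ with rate $\tilde\eta$. Let $S_u^t$ be the $\mathrm{top}_k$ set of the result, and let $\mathbf m_u^t$ be its indicator vector.
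2. **Training.** Starting from the ticket $\bar{\mathbf w}_u^t=\mathbf w^t\odot\mathbf m_u^t$, the ACV takes $\kappa$ masked stochastic gradient steps with rate $\tilde\eta$. Let $\mathbf d_u^t$ be the sum of these masked gradients.
3. **Upload.** The ACV sends $\Pi_u^t=\mathbf d_u^t$ with a prescribed probability $\mathfrak q_u^t\in[0,1]$, and sends $\Pi_u^t=Q(\mathbf d_u^t)$ otherwise. Here $Q(\mathbf d)_i=\|\mathbf d\|\,\mathrm{sign}(d_i)\,n_i/s$, where $n_i\in\{0,\dots,s\}$ is an unbiased random rounding of $s|d_i|/\|\mathbf d\|$.
4. **Aggregation.** The CS sets $\mathbf w^{t+1}=\mathbf w^t-\eta\mathbf v^t$, where $\mathbf v^t=\frac1U\sum_u\Pi_u^t$.

## III. Convergence of the Winning Tickets

### A. Convergence Analysis

**Assumption 1** (Smoothness). Each $f_u^t$ is $\beta$-smooth and takes values in $[0,F]$.

**Assumption 2** (Unbiased bounded gradients). The stochastic gradients are unbiased and have norm at most $G$, where $G\ge1$. Every gradient evaluation and upload uses fresh independent randomness.

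**Assumption 3** (Continuous noise). Given the past and the masks of round $t$, the scalars $\|\mathbf d_u^t\|$ and $d_{u,i}^t\pm d_{u,j}^t$, for $i\in S_u^t$ and $j\ne i$, have densities bounded by $L$.

Assumption 3 holds for some $L$ whenever the stochastic gradients have uniformly bounded densities on $\mathbb R^p$. Indeed, conditioning on the first $\kappa-1$ steps shows that $\mathbf d_u^t$ then has a bounded density on a $k$-dimensional ball. The noise may be much smaller than the gradient.

**Definition 1** (Ticket stationarity). We define

$$\Lambda_t=\frac1U\sum_u\big\|\mathbf m_u^t\odot\nabla f^t(\bar{\mathbf w}_u^t)\big\|^2,\qquad \Gamma_T=\frac1T\sum_{t=0}^{T-1}\mathbb E[\Lambda_t].$$

Thus, $\Lambda_t=0$ means that every ticket is stationary for the *global* loss on its own support.

The quantity $\boldsymbol\theta$ of [1] is instead the time average of $\mathbb E\|\frac1U\sum_u\mathbf m_u^t\odot\nabla f_u^t(\mathbf w^t)\|^2$, evaluated at the dense model. The two notions differ. For $f=\frac12(w_1+w_2-3)^2$ and $\mathbf w=(3,1)$, the ticket $(3,0)$ is optimal, while the masked dense gradient has norm $1$.

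**Theorem 1.** *Let Assumptions 1–3 hold, and let $R$ be the sum of the $p-k$ smallest magnitudes in $\mathbf w^0$. For all $\eta,\tilde\eta\in(0,1]$ and $T\ge1$,*

$$\Gamma_T\le C\Bigg(\underbrace{\frac{R}{\eta^2T}}_{\text{mask changes}}+\underbrace{\frac{1+V_T}{\eta T}}_{\text{initial loss, data shift}}+\underbrace{\eta}_{\text{noise}}+\underbrace{\frac{\tilde\eta}{\eta}}_{\text{look-ahead}}\Bigg),\tag{1}$$

*where $C$ depends only on $p,U,\kappa,\rho,s,\beta,F,G$, and $L$.*

*Proof.* See Appendix A. ∎

The two middle terms are familiar from non-convex stochastic optimization. The first term reflects the following mechanism. A weight leaves the mask by falling below a stored weight, and it is then stored at its lower value. The total stored magnitude therefore drops by an overshoot, typically of order $\eta$. This allows about $R/\eta$ mask changes, and recovering from each can take about $1/\eta$ rounds. The last term accounts for rounds in which the look-ahead overrides the magnitude ranking.

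**Remark 1.** In a round where every ACV selects $\mathrm{top}_k(\mathbf w^t)$, smoothness bounds the squared masked dense gradient by $2\Lambda_t+2\beta^2\delta\|\mathbf w^t\|^2$. Counting the other rounds with (11) in Appendix A gives

$$\boldsymbol\theta\le2\Gamma_T+\frac{2\beta^2\delta}{T}\sum_{t=0}^{T-1}\mathbb E\|\mathbf w^t\|^2+C\Big(\frac1T+\frac{\tilde\eta}{\eta}\Big).$$

The middle term is exactly the pruning term of [1]. In our setting, it arises only when the stored weights are put back into the ticket.

### B. Limitations and Future Works

Assumptions 1–3 are stronger than their counterparts in [1], and we do not optimize the dependence of $C$ on the dimension. Plain sampling from a finite dataset has atoms and violates Assumption 3. If the scalars there only lie in each interval $I$ with probability at most $L(|I|+\nu)$, the same proof applies with $\zeta_0$ increased by $\nu$, and it adds $C\nu$ to (1).

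A common pruning ratio is also essential, because tickets of different sizes need not be stationary together. For example, $\frac12(w_1+w_2-3)^2+\frac12(w_1-2)^2$ is stationary only at $(2,1)$, where the one-weight ticket $(2,0)$ is not stationary. Learning rates that vary within a run remain to be studied.

## IV. Worst-Case Results and Discussions

### A. Cycling Masks

**Theorem 2.** *Fix $\kappa,\rho\ge1$ and $a>0$. There are a constant $c>0$ and an instance satisfying Assumptions 1–3, with $U=1$, $p=4$, $k=3$, a static loss, and unquantized uploads, such that the following hold for all $\eta,\tilde\eta\in(0,1]$.*

*(i) For every $T\ge1$,*

$$\Gamma_T\ge c\min\Big\{1,\ \frac1{\eta^2T}+\eta\Big\}.$$

*(ii) If $\tilde\eta\ge a\eta$, then almost surely $\Lambda_t\ge c$ in every round.*

*Proof.* See Appendix B. ∎

### B. Results and Discussions

**Corollary 1.** *Let $\eta,\tilde\eta\in(0,1]$ be functions of $T$. Then $\Gamma_T\to0$ on every instance that satisfies Assumptions 1–3 with $V_T=O(\log T)$ if and only if*

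$$\eta\to0,\qquad \eta^2T\to\infty,\qquad \tilde\eta/\eta\to0 .$$

*The choice $\eta=T^{-1/3}$, $\tilde\eta=T^{-2/3}$ gives $\Gamma_T=O(T^{-1/3})$. On the instance of Theorem 2, every choice gives $\Gamma_T=\Omega(T^{-1/3})$.*

*Proof.* Sufficiency and the upper rate follow from (1). Theorem 2(i) forces the first two conditions. It also gives the lower rate, since $\max\{\eta,1/(\eta^2T)\}\ge T^{-1/3}$. If the third condition fails, then $\tilde\eta\ge a\eta$ for some $a>0$ and infinitely many $T$, and Theorem 2(ii) applies. ∎

**Remark 2.** The conditions in [1] bound the learning rates only from above. For the tickets, the global rate must also be large compared with both $T^{-1/2}$ and $\tilde\eta$. In particular, using one rate for the server and the ACVs can prevent convergence, however small that rate is.

**Remark 3.** Setting the pruned entries of $\mathbf w^0$ to zero once makes $R=0$. Then $\eta=T^{-1/2}$ and $\tilde\eta=T^{-1}$ give $\Gamma_T=O((1+V_T)/\sqrt T)$. The exponent $1/3$ is therefore the cost of keeping nonzero pruned weights available for later use.

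## V. Conclusions

We determined when the winning tickets of 2CEOAFL converge under a common pruning ratio. They have no pruning floor, but their worst-case rate is $T^{-1/3}$. Convergence requires global steps that are large enough to wear down the stored weights, and a look-ahead that is too short to build them up again.

---

# Supplementary Materials

**Additional notations.** We usually omit the round index $t$. A prime denotes the value in round $t+1$, and $\Delta X=X'-X$. The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on the past and on all masks of round $t$. The constant $C$ may change between lines. In Appendix A, it depends only on the parameters listed in Theorem 1.

Let $S=\mathrm{top}_k(\mathbf w)$, with indicator vector $\mathbf m$. In units of $\eta$, the stored magnitude, the pruning threshold, and the height of weight $i$ above the threshold are

$$r=\frac1\eta\sum_{j\notin S}|w_j|,\qquad \vartheta=\frac1\eta\max_{j\notin S}|w_j|,\qquad x_i=\Big(\frac{|w_i|}\eta-\vartheta\Big)_+ .$$

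Put $B=\kappa G\ge1$, so that $|v_i|\le B$. Order statistics are $1$-Lipschitz in the maximum norm. Hence, $|\Delta r|\le pB$ and $|\Delta x_i|\le2B$. We also define

$$\mathcal M=\{S_u\ne S\text{ for some }u\},\qquad \mathcal E=\mathcal M\cup\{S'\ne S\},\qquad \pi=\mathbb P_t(\mathcal E).$$

The conditioning determines whether $\mathcal M$ occurs, and $\pi=1$ on $\mathcal M$. Outside $\mathcal E$, the weights indexed by the complement of $S$ do not move, so $r$ and $\vartheta$ are unchanged.

A *link* is a linear form $e(\mathbf w)=w_i\pm w_j$ with *ends* $i<j$. It is *live* if at least one end lies in $\bigcup_uS_u$.

## Appendix A: Proof of Theorem 1

Let $\zeta_0=2\rho G\tilde\eta/\eta$. Since $\Gamma_T\le G^2$, we may assume that $\zeta_0$ is below a small constant, as (1) otherwise holds after enlarging $C$. In particular, $\tilde\eta\le\eta$ and $\tilde\eta$ is small.

Local iterates stay within distance $\kappa G\tilde\eta$ of the ticket. Outside $\mathcal M$, unbiasedness and smoothness therefore give

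$$\|\mathbb E_t\mathbf v-\kappa\mathbf h\|\le\beta\kappa^2G\tilde\eta,\qquad\text{where } \mathbf h=\mathbf m\odot\nabla f^t(\mathbf m\odot\mathbf w).\tag{2}$$

### A. Spread of the Aggregated Update

**Lemma 1.** *There are constants $\sigma,\alpha>0$ such that, for every $i\in\bigcup_uS_u$, every live link $e$, and every interval $I$,*

$$\mathbb E_t v_i^2\ge\sigma^2,\qquad \mathbb P_t(e(\mathbf v)\ne0)\ge\alpha,\qquad \mathbb P_t(0\ne e(\mathbf v)\in I)\le C|I| .$$

*Proof.* The variables $e(\Pi_u)$ are conditionally independent, and $e(\Pi_u)=0$ unless $e$ has an end in $S_u$. In the latter case, a nonzero value of $e(\Pi_u)$ equals either $e(\mathbf d_u)$ or $n\|\mathbf d_u\|/s$ for an integer $1\le|n|\le2s$. Each of these $4s+1$ variables has density at most $sL$.

If $e(\mathbf v)\neq0$, then $e(\Pi_u)\neq0$ for some $u$. Conditioning on the other uploads and summing over $u$ proves the third claim, with $C=U^2(4s+1)sL$.

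Now choose $u$ such that $e$ has an end in $S_u$. The variable $e(\mathbf d_u)$ lies within $1/(8L)$ of its mean with probability at most $1/2$. Its variance is therefore at least $1/(128L^2)$. Unbiased quantization cannot reduce variance, so independence gives

$$\mathrm{Var}_t\,e(\mathbf v)\ge\sigma^2:=\frac1{128U^2L^2}.$$

Since $|e(\mathbf v)|\le2B$, we can take $\alpha=\sigma^2/(4B^2)$. The same variance bound holds for $v_i$, because $d_{u,i}=d_{u,i}+d_{u,j}$ for any $j\notin S_u$. ∎

Fix a constant $\lambda>0$ with $\lambda B\le1$ and $(1-\alpha)\exp(2\lambda B)\le1-\alpha/2$. We measure how close the kept weights are to the threshold by

$$Y=\sum_{i\in S}\exp(-\lambda x_i).$$

### B. Time Spent Near the Threshold

**Lemma 2.** *There is a function $H_1$ of $(t,\mathbf w^t)$ with $|H_1|\le C$ such that, whenever $r\ge pB$,*

$$\mathbb E_t\Delta H_1\le-Y+C(\pi+\eta^2+\varepsilon_t).\tag{3}$$

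*Proof.* On $\mathcal M$, we have $\pi=1$, and (3) holds for any bounded $H_1$. We thus work outside $\mathcal M$. Since $\vartheta\ge r/(p-k)>B$, no weight in $S$ changes sign. For $i\in S$, let

$$\xi_i=-\mathrm{sign}(w_i)v_i,\qquad b_i=-\kappa\,\mathrm{sign}(w_i)h_i .$$

Outside $\mathcal E$, we have $x_i'=x_i+\xi_i$ and $|\Delta b_i|\le C(\eta+\varepsilon_t)$. Set

$$b_*=\frac{\lambda\sigma^2}{20},\qquad \mu=\min\Big\{\lambda,\frac{b_*}{4B^2}\Big\},\qquad Z=\sum_{i\in S}(b_i-b_*)_+^2\exp(-\mu x_i).$$

By (2) and the smallness of $\tilde\eta$, we have $|\mathbb E_t\xi_i-b_i|\le b_*/2$. We use the inequalities $1-z+z^2/4\le\exp(-z)\le1-z+z^2$ for $|z|\le1$.

If $b_i\le2b_*$, Lemma 1 gives

$$\mathbb E_t\exp(-\lambda\xi_i)\ge1-\tfrac52\lambda b_*+\tfrac14\lambda^2\sigma^2=1+c_1,\qquad c_1=\lambda^2\sigma^2/8 .$$

The indices with $b_i>2b_*$ contribute at most $Z/b_*^2$ to $Y$. Besides, $Y'\ge\sum_{i\in S}\exp(-\lambda(x_i+\xi_i))-C\mathbf 1_{\mathcal E}$. With $C_1=(1+c_1)/b_*^2$, it follows that

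$$\mathbb E_t\Delta Y\ge c_1Y-C_1Z-C\pi .\tag{4}$$

If $b_i>b_*$, then

$$\mathbb E_t\exp(-\mu\xi_i)\le1-\tfrac12\mu b_*+\mu^2B^2\le1-2c_2,\qquad c_2=\mu b_*/8 .$$

Outside $\mathcal E$, Young's inequality and $\varepsilon_t\le F+2G$ give

$$(b_i'-b_*)_+^2\le(1+c_2)(b_i-b_*)_+^2+C(\eta^2+\varepsilon_t).$$

On $\mathcal E$, we use $Z'\le C$. Since $(1+c_2)(1-2c_2)\le1-c_2$, we obtain

$$\mathbb E_t\Delta Z\le-c_2Z+C(\pi+\eta^2+\varepsilon_t).\tag{5}$$

By (4) and (5), the function $H_1=(C_1Z/c_2-Y)/c_1$ satisfies (3). ∎

### C. Near-Ties and Overshoots

Call a link *$\zeta$-tied* if $|e(\mathbf w)|\le\zeta\eta$. Give a link with ends $i,j$ the *mass* $a_e=\exp(-\lambda\max\{x_i,x_j\})$. Let $N_\zeta\le p^2$ be the total mass of the $\zeta$-tied links, and let $N_\zeta^\circ$ be the total mass of those that are also live.

**Lemma 3.** *Let $\zeta_0\le\zeta\le1$ and $\sqrt{\zeta_0}\le\gamma\le1$. With constants independent of $\zeta$ and $\gamma$,*

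$$N_\zeta^\circ\ge\tfrac13\mathbf 1_{\mathcal M},\tag{6}$$

$$\mathbb E_t\Delta N_\zeta\le-\tfrac\alpha2N_\zeta^\circ+C\zeta(Y+\pi),\tag{7}$$

$$\pi+\frac{\mathbb E_t\Delta r}{\gamma}\le3N_\gamma^\circ+\frac{C_2}\gamma N_{\gamma^2}^\circ+C\gamma Y .\tag{8}$$

*Proof of (6).* For any $i\in S\setminus S_u$, choose $j\in S_u\setminus S$. The look-ahead moves each weight by at most $\rho G\tilde\eta$, so $0\le|w_i|-|w_j|\le\zeta_0\eta$. Hence, $x_i\le\zeta_0$ and $x_j=0$. One of the two links with these ends is live, is $\zeta$-tied, and has mass at least $\exp(-1)>1/3$.

*Proof of (7).* The ends of a non-live link do not move, so it neither becomes tied nor ceases to be tied. Outside $\mathcal M$, both ends lie outside $S$, and its mass already has the maximal value $1$. On $\mathcal M$, both ends have height at most $\zeta_0$ by the previous paragraph. In either case, its mass grows by at most $\zeta\pi$.

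The mass of a live link grows by a factor of at most $\exp(2\lambda B)$. It can be tied in the next round in two ways. Either it is tied now and $e(\mathbf v)=0$, or $e(\mathbf v)$ is nonzero and lies in a given interval of length $2\zeta$. By Lemma 1 and the choice of $\lambda$, its expected contribution to $N_\zeta'$ is at most

$$(1-\alpha/2)\,a_e\mathbf 1\{e\text{ is }\zeta\text{-tied}\}+C\zeta a_e .$$

Outside $\mathcal M$, a live link has an end in $S$, so $a_e\le Y$. On $\mathcal M$, we have $a_e\le1=\pi$. Summing over the links proves (7).

*Proof of (8).* On $\mathcal M$, the left side is at most $(1+pB)/\gamma$. Applying (6) with $\zeta=\gamma^2$ gives the claim, with $C_2=3(1+pB)$.

Outside $\mathcal M$, match the departing indices $i\in S\setminus S'$ with the entering indices $j\in S'\setminus S$. No weight outside $S$ moves, so

$$\eta\,\Delta r=\sum_{\text{matched }(i,j)}\big(|w_i'|-|w_j'|\big),$$

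and every summand is nonpositive. Consequently,

$$\mathbf 1_{\mathcal E}+\Delta r/\gamma\le\mathbf 1\{\mathcal E\text{ occurs and }\Delta r>-\gamma\}.$$

Call a link *eligible* if it has ends $i\in S$ and $j\notin S$ with $x_i\le B$. A departing index has $x_i\le B$. Thus, on the event on the right, some eligible link is $\gamma$-tied in the next round. Eligible links are live and have mass at least $1/3$. There are three cases.

- If no link is eligible, the event is impossible.
- If an eligible link is already $\gamma$-tied, then $3N_\gamma^\circ\ge1$.
- Otherwise, a new tie requires $e(\mathbf v)\neq0$, and Lemma 1 bounds the probability of the event by $C\gamma$. Here $Y\ge1/3$, so this is at most $3C\gamma Y$.

Each case gives (8). ∎

### D. Counting the Mask Changes

Let $\mathcal K_t=\mathcal E_t\cap\{r_t\ge\eta^{-1/2}-pB\}$. We now bound the expected numbers of rounds in which $\mathcal K_t$ and $\mathcal M_t$ occur. Put

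$$H_2=\frac2\alpha\Big(3N_\gamma+\frac{C_2}\gamma N_{\gamma^2}\Big).$$

Combining (8) with (7) for $\zeta=\gamma$ and $\zeta=\gamma^2$ gives

$$\pi+\mathbb E_t[\Delta r/\gamma+\Delta H_2]\le C_3\gamma(Y+\pi).$$

Let $H=H_2+C_3\gamma H_1$. For $r\ge pB$, Lemma 2 cancels the term containing $Y$, which leaves

$$\pi+\mathbb E_t[\Delta r/\gamma+\Delta H]\le C_4\gamma(\pi+\eta^2+\varepsilon_t).$$

The constants $C_3$ and $C_4\ge1$ do not depend on $\gamma$. We fix $\gamma=1/(2C_4)$, and our initial reduction lets us assume $\zeta_0\le\gamma^2$. Then $|H|\le C$ and

$$\mathbb E_t[\Delta r/\gamma+\Delta H]\le-\pi/2+\eta^2+\varepsilon_t\qquad\text{whenever }r\ge pB.\tag{9}$$

To include small values of $r$, take a constant $r_*\ge pB$ and define

$$\omega(r)=\min\{1,\eta^2(r+r_*)^4\},\qquad W=\frac1\gamma\int_0^r\omega(y)\,dy+\omega(r)H .$$

The function $\log\omega$ is $(4/r_*)$-Lipschitz on $[0,\infty)$. Hence, $|\omega(y)-\omega(r)|\le C\omega(r)/r_*$ for all $y$ between $r$ and $r'$, with $C$ independent of $r_*$. Since $\Delta r=0$ outside $\mathcal E$, a sufficiently large $r_*$ gives

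$$\Delta W\le\omega(r)\Big(\frac{\Delta r}\gamma+\Delta H+\frac14\mathbf 1_{\mathcal E}\Big).$$

For $r\ge pB$, we apply (9). For $r<pB$, the bracket is bounded and $\omega(r)\le C\eta^2$. In both cases,

$$\mathbb E_t\Delta W\le-\tfrac14\omega(r)\pi+C\eta^2+\varepsilon_t .$$

Now $W\ge-C$ always, $W\le R/(\gamma\eta)+C$ initially, and $\omega(r_t)=1$ on $\mathcal K_t$. Summing over the rounds yields

$$\sum_{t=0}^{T-1}\mathbb P(\mathcal K_t)\le C\Big(\frac R\eta+1+V_T+\eta^2T\Big).\tag{10}$$

Similarly, summing (7) with $\zeta=\zeta_0$, and using (6) and $Y+\pi\le p+1$, yields

$$\sum_{t=0}^{T-1}\mathbb P(\mathcal M_t)\le C(1+\zeta_0T).\tag{11}$$

### E. Descent

Define the auxiliary model

$$\mathbf z=\begin{cases}\mathbf m\odot\mathbf w,&r\ge\eta^{-1/2},\\ \mathbf w,&r<\eta^{-1/2}.\end{cases}$$

In the second case, $\|\mathbf w-\mathbf m\odot\mathbf w\|\le\eta r<\sqrt\eta$. Thus, $\|\mathbf z-\mathbf m\odot\mathbf w\|\le\sqrt\eta$ always.

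We claim that $\mathbf z'=\mathbf z-\eta\mathbf v$ outside $\mathcal K_t$. If $\mathcal E$ does not occur, then $r$ and $S$ are unchanged, and $\mathbf v$ is supported on $S$. If $\mathcal E$ occurs but $\mathcal K_t$ does not, then both $r$ and $r'$ are below $\eta^{-1/2}$. This proves the claim. Therefore,

$$\begin{aligned}\mathbb E_tf^{t+1}(\mathbf z')&\overset{(a)}\le\mathbb E_tf^t(\mathbf z-\eta\mathbf v)+F\,\mathbb P_t(\mathcal K_t)+\varepsilon_t\\&\overset{(b)}\le f^t(\mathbf z)-\eta\langle\nabla f^t(\mathbf z),\mathbb E_t\mathbf v\rangle+C\eta^2+F\,\mathbb P_t(\mathcal K_t)+\varepsilon_t ,\end{aligned}$$

where $(a)$ uses the claim and $0\le f^t\le F$, and $(b)$ uses smoothness.

Outside $\mathcal M$, we have $\Lambda_t=\|\mathbf h\|^2$, and (2) gives

$$\langle\nabla f^t(\mathbf z),\mathbb E_t\mathbf v\rangle\ge\kappa\|\mathbf h\|^2-\kappa\beta\sqrt\eta\,\|\mathbf h\|-C\tilde\eta\ge\tfrac12\Lambda_t-C\eta .$$

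On $\mathcal M$, this inner product is at least $\frac12\Lambda_t-C$, because all the quantities involved are bounded. Taking expectations and telescoping, we get

$$\frac{\eta T}2\,\Gamma_T\le F+V_T+C\eta^2T+F\sum_{t=0}^{T-1}\mathbb P(\mathcal K_t)+C\eta\sum_{t=0}^{T-1}\mathbb P(\mathcal M_t).$$

Substituting (10) and (11) and dividing by $\eta T/2$ proves (1). ∎

## Appendix B: Proof of Theorem 2

Here, constants depend only on $\kappa$, $\rho$, and $a$. It suffices to treat $\eta,\tilde\eta\le\eta_0$ for a small constant $\eta_0$. Indeed, multiplying the loss and the noise by $\eta_0$ has the same effect on the iterates as multiplying both rates by $\eta_0$, and it scales $\Lambda_t$ by $\eta_0^2$.

### A. The Instance

Indices $j\in\{1,2,3\}$ are taken modulo $3$. Let $A=1+2\kappa/a$, and choose smooth scalar functions $\psi$ and $\chi$ as follows.

- The derivative of $\psi$ lies in $[-3,1]$, equals $-3$ on $(-\infty,8]$, and equals $1$ on $[9,\infty)$.
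- The derivative of $\chi$ equals $1$ on $(-\infty,2]$ and equals $-1$ on $[3,\infty)$.

We prescribe a function $\varphi$ on six disjoint closed boxes in $\mathbb R^3$:

$$\begin{aligned}\varphi&=w_{j+1}+\psi(w_{j+2})&&\text{on }P_j=\{|w_j|\le\tfrac12;\ w_{j+1},w_{j+2}\in[1,10]\},\\ \varphi&=-A\,\chi(w_j)&&\text{on }J_j=\{w_j,w_{j+1}\in[1,4];\ w_{j+2}\in[7,10]\}.\end{aligned}$$

The boxes $P_j$ will govern ticket training, and the boxes $J_j$ will govern the look-ahead.

Extend $\varphi$ smoothly with support in $(-11,11)^3$. For each $j$, add to it a smooth compactly supported function of $w_j$ that vanishes on $[-10,10]$ and has derivative $\mathrm{sign}(w_j)$ for $11\le|w_j|\le13$. The loss $f$ is the sum of the resulting function, a smooth compactly supported function of $w_4$ equal to $\frac12(w_4-20)^2$ on $[19,21]$, and a constant that makes $f\ge0$.

The stochastic gradient is $\nabla f$ plus uniform noise on $[-0.1,0.1]^4$. Assumptions 1–3 then hold with some $G\ge A$. We start at $\mathbf w^0=(2.5,8,8,20)$.

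For small $\eta_0$, the added terms keep $|w_j|\le12$ for $j\le3$. While $w_4$ is kept, $y=w_4-20$ satisfies

$$y^{t+1}=(1-\eta\tilde\kappa)y^t-\eta\,\Xi^t,\qquad \tilde\kappa=\sum_{\tau=0}^{\kappa-1}(1-\tilde\eta)^\tau\in[1,\kappa].$$

Here $\Xi^t$ is centered and independent of the past, with $|\Xi^t|\le0.1\tilde\kappa$ and variance at least $1/300$. By induction, $|y^t|\le0.1$, and $w_4$ is always kept. Moreover,

$$\mathbb E\Lambda_t\ge\mathbb E(y^t)^2\ge\frac{\eta^2}{300}\sum_{i=0}^{t-1}(1-\kappa\eta)^{2i}\ge\frac{\eta}{1200\kappa}\qquad\text{for }t\ge\frac1{\kappa\eta}.\tag{12}$$

### B. One Lap of the Cycle

Let $D=2\rho G\tilde\eta$. The look-ahead cannot reverse the order of two magnitudes that differ by more than $D$. We say that *lap $j$ begins at level $\ell$* if

$$w_j=\ell,\qquad 7\le w_{j+1}\le9.5,\qquad \ell+D<w_{j+2}\le9.5 .$$

Lap $1$ begins at level $2.5$ in round $0$.

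**Lemma 4.** *Suppose lap $j$ begins at a level $\ell\in[1.5,3.5]$. After at least $3/(\kappa\eta)$ rounds, lap $j+1$ begins at a level $\ell_+$ with $|\ell_+-\ell|\le C(\eta+\tilde\eta)$. In every round of lap $j$, we have $\Lambda_t\ge1$.*

*Proof.* Take $\eta_0$ small enough that local iterates stay within $0.05$ of their starting point. If $j$ is pruned and training takes place in $P_j$, then one round has the following effects.

- The weight $w_{j+1}$ falls by between $0.9\kappa\eta$ and $1.1\kappa\eta$.
- The weight $w_{j+2}$ moves by at most $3.1\kappa\eta$. It rises by at least $2.9\kappa\eta$ if $w_{j+2}\le7.9$, and it falls if $w_{j+2}\ge9.1$.

*Phase 1* lasts while $w_{j+1}>\ell+D$. The index $j$ is pruned throughout this phase. Since $w_{j+1}$ must fall by at least $3.5-D\ge3.3$, the phase takes at least $3/(\kappa\eta)$ rounds. This is enough time for $w_{j+2}$ to pass $7.9$, after which it stays in $[7.8,9.5]$. At the end of the phase, $\ell+D-1.1\kappa\eta<w_{j+1}\le\ell+D$.

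*Phase 2*, which may be empty, lasts until $w_j>w_{j+1}+D$. In each round, either $j$ is pruned and $w_{j+1}$ falls, or $j+1$ is pruned. In the second case, training takes place in $P_{j+1}$, so $w_j$ rises and $w_{j+2}$ falls. Either way, $w_{j+1}-w_j$ decreases by at least $0.9\kappa\eta$.

Phase 2 therefore has at most $1+2D/(0.9\kappa\eta)$ rounds. During it, each of the three weights moves by at most $C(\eta+\tilde\eta)\le0.05$ in total. By induction over these rounds, $j+2$ is always kept, and training does remain in the stated boxes.

When Phase 2 ends, lap $j+1$ begins at the level $\ell_+=w_{j+1}$, which satisfies the stated bound. Every ticket in the lap has a kept coordinate with partial derivative $1$, so $\Lambda_t\ge1$. ∎

We take $\eta_0$ small enough that $|\ell_+-\ell|\le0.05$.

### C. The Case $\tilde\eta\ge a\eta$

In this case, $(A-0.2)\rho\tilde\eta\ge2\kappa\eta$ and $D\ge2\kappa\eta$. During Phase 2, the look-ahead runs inside $J_j$ and changes $w_{j+1}$ by at most $0.1\rho\tilde\eta$. Within lap $j$, the weight $w_j$ never falls and $w_{j+1}$ never rises.

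Suppose $\ell\le1.9$. In Phase 2, the look-ahead raises $w_j$ by at least $(A-0.1)\rho\tilde\eta$. Thus, in either phase, $j$ is pruned only when $w_{j+1}\ge w_j+2\kappa\eta\ge\ell+2\kappa\eta$. The weight $w_{j+1}$ moves only in such rounds, and by at most $1.1\kappa\eta$. Hence, $\ell_+\ge\ell$.

Suppose $\ell\ge3.1$. In Phase 2, the look-ahead lowers $w_j$ by at least $(A-0.1)\rho\tilde\eta$. Thus, $j+1$ is pruned only when $w_{j+1}<w_j$. At the first such round, or at the end of the lap if there is none, we have $w_{j+1}<w_j=\ell$. Hence, $\ell_+\le\ell$.

It follows that all levels stay in $[1.85,3.15]$. Lemma 4 then applies forever, and $\Lambda_t\ge1$ in every round. This proves (ii), and it also proves (i) in this case.

### D. The Case $\tilde\eta<a\eta$

The level now changes by at most $C\eta$ per lap. Starting from $2.5$, at least $1/(C\eta)$ laps therefore begin in $[1.5,3.5]$, and each lasts at least $3/(\kappa\eta)$ rounds. For a constant $c'>0$, Lemma 4 gives

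$$\Gamma_T\ge\min\Big\{1,\frac{c'}{\eta^2T}\Big\}.$$

Furthermore, the first lap gives $\Lambda_t\ge1$ for $t<1/(\kappa\eta)$, and (12) covers all later rounds. Thus, $\Gamma_T\ge\eta/(1200\kappa)$. Averaging these two lower bounds proves (i). ∎
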